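\documentclass[sort,compress]{elsarticle}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,dsfont,hyperref}

\newcommand{\ind}{\mathds 1}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\B}{\mathbb B}
\newcommand{\eps}{\varepsilon}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{A Universal Logarithmic Rate for the Wasserstein Distance\\ Between Chaotic Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that, for every hyperbolic SRB measure of a $C^2$ diffeomorphism or flow, the Wasserstein distance $W_T$ between the empirical measures of two typical trajectories is $o(1/\log T)$ outside a set of times of logarithmic density zero. No mixing, decay of correlations or central limit theorem is assumed, and the observable may be the full state. The rate is optimal and comes with an exact integral test: for nondecreasing $\Psi$, the integral $\int^\infty\Psi(W_T)\,dT/T$ is almost surely finite for all such systems if and only if $\int_0\Psi(w)w^{-2}\,dw<\infty$. In the same class, the distance to the invariant measure has no universal rate, and convergence to a prescribed measure cannot be tested. The pairwise rate gives a test with a deterministic threshold that decides almost surely whether two chaotic trajectories of a conservative system lie in the same ergodic component. No such test exists once zero Lyapunov exponents are allowed.
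\end{abstract}
\end{frontmatter}

\section{Introduction}
A long simulation of a chaotic system is useful when its time averages no longer depend on where it started. The invariant measure is rarely known, so one runs the system twice and compares the outcomes. The ergodic theorem says that two runs in the same ergodic component eventually agree. It does not say how fast, and without a speed one cannot tell whether an observed discrepancy is transient or permanent.

For a system $(f_t)$ and an observable $\phi$ with values in $\mathbb R^d$, we measure the discrepancy by
\begin{equation}
W_T(x,y):=W_1\bigl(\hat\mu_T^x,\hat\mu_T^y\bigr),
\qquad
\hat\mu_T^x:=\frac1T\int_0^T\delta_{\phi(f_tx)}\,dt,
\end{equation}
where $W_1(\mu,\nu)$ is the supremum of $\int h\,d(\mu-\nu)$ over $1$-Lipschitz functions $h$. Yordanov and Hristov \cite{YH} built tests from this statistic and from its one-sample version, and applied the pairwise test to the double pendulum. Their critical values rest on the central limit theorem of \cite{DM} and on a known or estimated long-run covariance. To our knowledge, neither that limit theorem nor the existence of the covariance is known for the double pendulum. We ask what can be proved about $W_T$ if one knows only that the motion is chaotic.

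General ergodic averages converge arbitrarily slowly \cite{Krengel,PR}, and no test can decide whether two Bernoulli processes have the same law \cite{Ryabko}. Known rates therefore start from a quantitative hypothesis, such as a bound on mixing coefficients \cite{Berbee,DM} or on the return times of a Young tower \cite{Young,MN}. The two-sample test of \cite{Solowjow} also assumes a form of mixing. Among results without such hypotheses, the closest to ours are the oscillation inequalities of \cite{JKRW,AR}. They hold in every measure-preserving system, but they compare averages along a single orbit. We know of no earlier rate for two orbits that holds for all hyperbolic SRB measures.

We establish three things. First, such a rate exists, and it is exactly $1/\log T$ (Theorems~\ref{thm:rate} and~\ref{thm:sharp}). Second, it yields a pairwise test that is eventually correct with probability one and needs no covariance, grid or bandwidth (Proposition~\ref{prop:components}). Third, the phenomenon requires both a second trajectory and hyperbolicity. Without either one there is no universal rate and no consistent test (Theorems~\ref{thm:onesample} and~\ref{thm:zero}). Chaotic trajectories can thus agree with each other long before they are close to their common limit.

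The proof of the rate combines two classical ideas. One is Hopf's use of points that share their past with one orbit and their future with another \cite{Hopf,Pesin}. The other is that averaging decreases a uniformly convex norm, as exploited in \cite{AR}. Exchanging the pasts of two orbits shows that each doubling of time at which $W_T\ge\eps$ causes a decrease of order $\eps$, rather than the usual $\eps^2$. The total decrease is bounded, and there are $\log_2T$ doublings up to time $T$.

Section 2.1 proves the rate and Section 2.2 derives the test. Section 2.3 proves optimality, and Section 2.4 treats the one-sample problem. Section 3 examines skew products with zero exponents and the double pendulum. Section 4 discusses limitations, and the appendix contains the input from Pesin theory.

\section{Main Results}
\subsection{A Universal Rate for Two Empirical Measures}

Let $(f_t)_{t\in\mathbb R}$ be an ergodic measure-preserving flow on a standard probability space $(\Omega,m)$. We also allow an ergodic invertible measure-preserving map $f$, and then write $f_t:=f^{\lfloor t\rfloor}$. The observable $\phi:\Omega\to\mathbb R^d$ is measurable, with $|\phi|\le R_0$. The \emph{upper logarithmic density} of $F\subset[1,\infty)$ is
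\[
\limsup_{n\to\infty}\frac1{\log n}\int_1^n\ind_F(T)\,\frac{dT}T .
\]
The letters $c,C$ denote positive constants that may change from line to line.

\begin{definition}[Hyperbolic SRB measure]
Consider a $C^2$ diffeomorphism, or the flow of a $C^2$ vector field, on a closed manifold. An ergodic invariant probability measure is a \emph{hyperbolic SRB measure} if its Lyapunov exponents take both signs, none of them vanishes except the one in the flow direction, and its conditional measures on unstable manifolds are absolutely continuous.
\end{definition}

The last condition is automatic when the measure is absolutely continuous with respect to volume \cite{BP}. We begin by replacing $W_1$ with a better behaved norm.

\begin{lemma}[A uniformly convex norm dominating $W_1$]\label{lem:norm}
The finite signed measures on $K=\{|\xi|\le R_0\}\subset\mathbb R^d$ embed linearly in a separable uniformly convex Banach space $\B$ in such a way that
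\begin{equation}
W_1(\mu,\nu)\le\|\mu-\nu\|,\qquad \|\delta_\xi-\delta_{\xi'}\|\le C|\xi-\xi'|^{1/2}
\end{equation}
for all probability measures $\mu,\nu$ on $K$ and all $\xi,\xi'\in K$.
\end{lemma}

\begin{proof}
Let $U=\{|\xi|<2R_0\}$. Let $\B$ be the dual of the Sobolev space $W_0^{1,2d}(U)$, normed by $(|U|^{-1}\int_U|\nabla h|^{2d})^{1/2d}$. It is a quotient of the uniformly convex space $L^{2d/(2d-1)}(U;\mathbb R^d)$ \cite{Day}, so it is uniformly convex. The second bound is Morrey's inequality.

If $h$ is $1$-Lipschitz on $K$ and $h(0)=0$, then setting $h=0$ outside $U$ keeps it $1$-Lipschitz. A $1$-Lipschitz extension to $\mathbb R^d$ then lies in the unit ball of $W_0^{1,2d}(U)$. This gives the first bound.
\end{proof}

Define the bounded $\B$-valued functions
\begin{equation}
D_T^+(x,y):=\hat\mu_T^x-\hat\mu_T^y,
\qquad
D_T^-(x,y):=\frac1T\int_{-T}^0\bigl(\delta_{\phi(f_tx)}-\delta_{\phi(f_ty)}\bigr)\,dt .
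\end{equation}
Write $x\sim^\pm y$ if $\|D_T^\pm(x,y)\|=O(1/T)$. These are equivalence relations, and $x\sim^\pm f_sx$ for every $s$. The only dependence assumption we use is the following qualitative form of local product structure.

\begin{definition}[Splicing]\label{def:splice}
The observed system \emph{admits a splicing} if there are probability spaces $(A,\pi^-)$ and $(B,\pi^+)$, a set $E\subset A\times B$ of positive product measure, and a measurable map $z:E\to\Omega$ such that:
\begin{enumerate}
\item[(i)] the image of $(\pi^-\otimes\pi^+)|_E$ under $z$ is absolutely continuous with respect to $m$;
\item[(ii)] $z(a,b)\sim^+z(a',b)$ and $z(a,b)\sim^-z(a,b')$ whenever these points are defined.
\end{enumerate}
\end{definition}

\begin{proposition}[Systems that admit a splicing]\label{prop:splice}
The following admit a splicing:
\begin{enumerate}
\item[(a)] every hyperbolic SRB measure, with any H\"older observable;
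\item[(b)] every bounded stationary ergodic sequence $(X_t)_{t\in\mathbb Z}$ in $\mathbb R^d$ whose absolute regularity coefficient satisfies $\beta(k)<1$ for some $k\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part (a) is proved in Appendix A. In (b), $f$ is the shift and $\phi=X_0$. The assumption says that the joint law $Q$ of $(X_t)_{t\le0}$ and $(X_t)_{t\ge k}$ is not singular with respect to the product $Q^-\otimes Q^+$ of its marginals. Hence $(Q^-\otimes Q^+)|_{E_0}\ll Q$ for some set $E_0$ of positive product measure.

Let $A$ be the space of pasts, let $B$ be the space of futures times $[0,1]$, and let $E=E_0\times[0,1]$. Define $z$ by using the last coordinate to sample $X_1,\dots,X_{k-1}$ from their conditional law given the past and the future. Then (i) holds by the choice of $E_0$, and (ii) holds because the sequences being compared eventually coincide.
\end{proof}

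For $\eps>0$ and $p,q\in\B$, put
\begin{equation}
\Phi_\eps(p):=\sqrt{\eps^2+\|p\|^2},
\qquad
G_\eps(p,q):=\frac{\Phi_\eps(p)+\Phi_\eps(q)}2-\Phi_\eps\Bigl(\frac{p+q}2\Bigr).
\end{equation}
The function $\Phi_\eps$ is convex and $1$-Lipschitz. Therefore $G_\eps$ is nonnegative and $1$-Lipschitz in each argument.

\begin{lemma}[A linear gain from convexity]\label{lem:gain}
There is $\delta>0$, depending only on $\B$, such that for all $\eps>0$ and $p,q\in\B$,
\begin{equation}
G_\eps(p,q)+G_\eps(p,-q)\ge\delta\,\eps\,\ind\{\|p\|\ge\eps\}.
\end{equation}
\end{lemma}

\begin{proof}
Assume $\|p\|\ge\eps$. The $\ell^2$-sum $\mathbb R\oplus_2\B$ is uniformly convex \cite{Day}. In it, consider $P=(\eps,p)$ and $Q_\pm=(\eps,\pm q)$, and let $\hat P,\hat Q_\pm$ be the corresponding unit vectors.

The $\B$-component of $\hat P-\frac12(\hat Q_++\hat Q_-)$ is $p/\Phi_\eps(p)$, whose norm is at least $1/\sqrt2$. Hence $\|\hat P-\hat Q\|\ge1/\sqrt2$ for some $Q\in\{Q_+,Q_-\}$. Uniform convexity gives $\|\hat P+\hat Q\|\le2-2\delta$. Since $\|P\|,\|Q\|\ge\eps$,
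\[
\|P+Q\|\le\eps\|\hat P+\hat Q\|+(\|P\|-\eps)+(\|Q\|-\eps)\le\|P\|+\|Q\|-2\delta\eps .
\]
Finally, $2G_\eps(p,\pm q)=\|P\|+\|Q_\pm\|-\|P+Q_\pm\|$.
\end{proof}

\begin{theorem}[Universal rate for the two-sample Wasserstein distance]\label{thm:rate}
Let $m$ be a hyperbolic SRB measure and $\phi$ a H\"older observable, or more generally let the observed system admit a splicing. Each of the following statements holds for $m\otimes m$-almost every $(x,y)$.
\begin{enumerate}
\item[(a)] For every $\kappa>0$, the set $\{T>1:W_T(x,y)>\kappa/\log T\}$ has logarithmic density zero.
\item[(b)] Given a nondecreasing $\Psi:[0,\infty)\to[0,\infty)$ with $\int_0^1\Psi(w)w^{-2}\,dw<\infty$,
\begin{equation}
\int_1^\infty\Psi\bigl(W_T(x,y)\bigr)\,\frac{dT}T<\infty .
\end{equation}
\item[(c)] Given a nonincreasing $\eps:[1,\infty)\to(0,1]$,
\begin{equation}
\int_1^\infty\eps(T)\,\ind\{W_T(x,y)\ge\eps(T)\}\,\frac{dT}T<\infty .
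\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Fix nonincreasing functions $\eps_k:[1,\infty)\to(0,1]$ and summable weights $c_k\ge0$. We prove that, for almost every $(x,y)$,
\begin{equation}\label{eq:master}
\sum_kc_k\int_1^\infty\eps_k(T)\,\ind\bigl\{\|D_T^+(x,y)\|\ge\eps_k(T)\bigr\}\,\frac{dT}T<\infty .
\end{equation}

\emph{Step 1: the total gain is finite.} Let $\E$ denote expectation under $m\otimes m$. For a nonincreasing $\eps$ with values in $(0,1]$, put $H(T):=\E\,\Phi_{\eps(T)}(D_T^+)$. Then $0\le H\le C$.

After translating both orbits by the integer time $-\lceil T\rceil$, the vectors $D_T^+$ and $D_{2T}^+$ become $D_T^-$ and $\frac12(D_T^++D_T^-)$, up to errors of norm at most $C/T$. This translation preserves $m\otimes m$. Since $\Phi_{\eps(T)}\ge\Phi_{\eps(2T)}$, we obtain
\[
\E\,G_{\eps(T)}(D_T^+,D_T^-)\le H(T)-H(2T)+C/T .
\]
Moreover,
\[
\int_1^n\bigl(H(T)-H(2T)\bigr)\frac{dT}T=\int_1^2H(T)\frac{dT}T-\int_n^{2n}H(T)\frac{dT}T\le C .
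\]
The constants do not depend on $\eps$. Consequently
\begin{equation}
\Sigma(x,y):=\sum_kc_k\int_1^\infty G_{\eps_k(T)}\bigl(D_T^+(x,y),D_T^-(x,y)\bigr)\frac{dT}T
\end{equation}
is integrable, and hence finite almost everywhere.

\emph{Step 2: exchanging the pasts.} Take a splicing. Approximating $E$ by finite disjoint unions of rectangles, we find a rectangle in which $E$ has relative measure greater than $1/2$. Condition on this rectangle, and then restrict $B$ to a suitable subset of positive measure. We may thus assume that every section $E_b=\{a:(a,b)\in E\}$ has measure greater than $1/2$. Any two sections then intersect in positive measure.

By Definition~\ref{def:splice}(i) and Fubini's theorem, for almost every $(b,b')$ we can choose $a,a'\in E_b\cap E_{b'}$ such that the points
\[
x=z(a,b),\qquad y=z(a',b'),\qquad x'=z(a',b),\qquad y'=z(a,b')
\]
satisfy $\Sigma(x,y)+\Sigma(x',y')<\infty$. By Definition~\ref{def:splice}(ii),
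\[
x'\sim^+x,\qquad y'\sim^+y,\qquad x'\sim^-y,\qquad y'\sim^-x .
\]
Let $x_0\sim^+x$ and $y_0\sim^+y$ be arbitrary. Put $p_T=D_T^+(x_0,y_0)$ and $q_T=D_T^-(x,y)$. Then
\[
(D_T^+,D_T^-)(x,y)=(p_T,q_T)+O(1/T),\qquad
(D_T^+,D_T^-)(x',y')=(p_T,-q_T)+O(1/T).
\]
Lemma~\ref{lem:gain} and the Lipschitz property of $G_\eps$ give
\[
\delta\eps\,\ind\{\|p_T\|\ge\eps\}\le G_\eps(D_T^+,D_T^-)(x,y)+G_\eps(D_T^+,D_T^-)(x',y')+C_0/T,
\]
where $C_0$ depends on the points but not on $\eps$ or $T$. Set $\eps=\eps_k(T)$, integrate against $dT/T$, and sum with weights $c_k$. This proves \eqref{eq:master} at $(x_0,y_0)$.

\emph{Step 3: from positive measure to full measure.} Let $\nu\ll m$ be the image measure in Definition~\ref{def:splice}(i), and let $R=\{d\nu/dm>0\}$. By Step 2, for $\nu\otimes\nu$-almost every $(x,y)$, the bound \eqref{eq:master} holds at $(f_sx,f_{s'}y)$ for all rational $s,s'$. It therefore holds $m\otimes m$-almost everywhere on each set $f_sR\times f_{s'}R$. Since $m(R)>0$, ergodicity shows that $\bigcup_{s\in\mathbb Q}f_sR$ has full measure. So \eqref{eq:master} holds almost everywhere.

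\emph{Step 4: the three statements.} By Lemma~\ref{lem:norm}, $W_T\le\|D_T^+\|$, so a single term of \eqref{eq:master} gives (c).

For (a), let $F$ be the set in question. Part (c) with $\eps(T)=\min(1,\kappa/\log T)$ shows that the right side of
\[
\frac1{\log n}\int_{T_0}^n\ind_F\,\frac{dT}T\le\int_{T_0}^\infty\ind_F\,\frac{dT}{T\log T}
\]
tends to zero as $T_0\to\infty$. It suffices to do this for rational $\kappa$.

For (b), the hypothesis gives $\Psi(0)=0$ and $\sum_{k\ge1}2^k\Psi(2^{1-k})<\infty$. For $0\le w\le2R_0$,
\[
\Psi(w)\le\Psi(2R_0)\ind\{w\ge1\}+\sum_{k\ge1}\Psi(2^{1-k})\ind\{w\ge2^{-k}\}.
\]
Apply \eqref{eq:master} with $\eps_k\equiv2^{-k}$, $c_0=\Psi(2R_0)$, and $c_k=2^k\Psi(2^{1-k})$ for $k\ge1$.
\end{proof}

\begin{remark}[A common route to equilibrium]
Fix one typical $y$ and set $\nu_T=\hat\mu_T^y$. Then almost every trajectory follows the deterministic curve $(\nu_T)$ to within $o(1/\log T)$, in the sense of (a). Replacing a point by another on its stable manifold changes $W_T$ by $O(1/T)$, so the same is true of all points on the stable manifolds of typical points. A classical analogue is the concentration of averages of independent heavy-tailed variables around a truncated mean \cite{Feller}.
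\end{remark}

\subsection{Pairwise Convergence Testing without a Covariance}

Because the rate is the same for all systems, it can serve as a critical value.

\begin{definition}[Logarithmic pairwise Wasserstein test]\label{def:test}
Fix $\kappa>0$. Given two trajectories observed on $[0,n]$, let
\begin{equation}
\mathcal T_n:=\frac1{\log n}\int_1^n\ind\Bigl\{W_T(x,y)>\frac\kappa{\log T}\Bigr\}\,\frac{dT}T .
\end{equation}
The hypothesis $H_0$ that they sample the same ergodic measure is rejected when $\mathcal T_n>1/2$.
\end{definition}

\begin{proposition}[Almost sure coverage and power]\label{prop:test}
If the law of $(x,y)$ is absolutely continuous with respect to $m\otimes m$, with $m$ and $\phi$ as in Theorem~\ref{thm:rate}, then $\mathcal T_n\to0$ almost surely. If $\hat\mu_T^x$ and $\hat\mu_T^y$ converge to different limits, then $\mathcal T_n\to1$.
\end{proposition}

\begin{proof}
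The first claim is Theorem~\ref{thm:rate}(a). In the second case $W_T$ has a positive limit, so the indicator equals one for all large $T$.
\end{proof}

For a system preserving a smooth volume on a closed manifold $M$, the \emph{Pesin region} $\mathcal P$ is the set of points with no zero Lyapunov exponent apart from the flow direction. Pesin's theorem \cite{Pesin,BP} states that $\mathcal P$ is, up to a null set, a finite or countable union of ergodic components of positive volume.

\begin{proposition}[Recovery of the chaotic ergodic components]\label{prop:components}
Consider a $C^2$ diffeomorphism or flow preserving a smooth volume on $M$, and let $\phi$ be H\"older and injective. For almost every $(x,y)\in\mathcal P\times M$,
\begin{equation}\label{eq:decide}
\lim_{n\to\infty}\mathcal T_n=\ind\{x\text{ and }y\text{ lie in different ergodic components}\}.
\end{equation}
For maps of surfaces and flows on three-manifolds, \eqref{eq:decide} holds for almost every $(x,y)\in M\times M$, except possibly when both points lie in one component of positive volume on which all exponents vanish.
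\end{proposition}

\begin{proof}
For almost every $x$, the measure $\hat\mu_T^x$ converges to the image under $\phi$ of the ergodic component of $x$. Since $\phi$ is injective, different components give different limits, and then $\mathcal T_n\to1$.

Up to a null set, pairs in a common component lie in a component of positive volume. If that component is in $\mathcal P$, its normalized volume is a hyperbolic SRB measure, and $\mathcal T_n\to0$. In the stated low dimensions, the two exponents other than that of the flow direction are opposite. A component outside $\mathcal P$ therefore has only zero exponents.
\end{proof}

\begin{remark}[Several trajectories]
These statements hold almost surely. With any finite number of independent trajectories, all the pairwise decisions they cover are therefore eventually correct at the same time, and no Bonferroni correction is needed.
\end{remark}

\subsection{Optimality of the Rate}

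Our examples slow down an Anosov flow near an invariant set, a device in the spirit of Katok's construction \cite{Katok}. Let $L=\bigl(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\bigr)$ act on $\mathbb T^2$, with eigenvalues $\lambda^{\pm1}$, $\lambda>1$. Let $(u,v)$ be linear coordinates along its unstable and stable directions, scaled so that the square $|u|,|v|\le2$ embeds in $\mathbb T^2$. Consider the closed five-manifold
\[
M=\bigl\{(\xi,w,s)\in\mathbb T^2\times\mathbb T^2\times[-\tfrac12,\tfrac12]\bigr\}\big/\ (\xi,w,\tfrac12)\equiv(L\xi,Lw,-\tfrac12).
\]
Fix three $C^\infty$ functions with values in $[0,1]$:
\begin{itemize}
\item $\zeta(\xi)$, equal to $1$ for $|u|,|v|\le1$ and supported in $|u|,|v|<2$;
\item $\rho(s)$, equal to $1$ for $|s|\le1/8$ and supported in $|s|<1/4$;
\item $\chi(v)$, equal to $1$ for $1\le|v|\le2$ and supported in $1/2<|v|<4$.
\end{itemize}

\begin{definition}[Slowed flows]\label{def:slow}
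For a nondecreasing sequence $\eta=(\eta_k)_{k\ge0}$ in $[0,\infty)$, put
\begin{gather*}
h_0(v)=\sum_{k\ge0}4^{-k^2-\eta_k}\chi(2^kv),\qquad
h(\xi)=\zeta(\xi)\bigl(u^2+h_0(v)\bigr)+1-\zeta(\xi),\\
S(\xi,s)=\rho(s)\bigl(s^2+h(\xi)\bigr)+1-\rho(s),\qquad
\tau(\xi)=\int_{-1/2}^{1/2}\frac{ds}{S(\xi,s)},\qquad
\bar\tau=\bar\tau(\eta)=\int_{\mathbb T^2}\tau\,d\xi .
\end{gather*}
If $\bar\tau<\infty$, the flow of the vector field $S\,\partial_s$ is called a \emph{slowed flow}. Its invariant probability measure is $dm=(\bar\tau S)^{-1}d\xi\,dw\,ds$.
\end{definition}

We call a passage from $s=-1/2$ to $s=1/2$ a \emph{lap}. A lap above $\xi$ takes time $\tau(\xi)\ge1/2$. We also write $\sigma(\xi)=\int\rho(s)S(\xi,s)^{-1}ds$.

\begin{lemma}[Properties of slowed flows]\label{lem:slow}
We have $c\,h^{-1/2}\le\sigma\le\tau\le Ch^{-1/2}$, and $\bar\tau<\infty$ whenever $\sum_k2^{-k}\eta_k<\infty$. Every slowed flow is $C^\infty$, and $m$ is a hyperbolic SRB measure equivalent to volume.
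\end{lemma}

\begin{proof}
The factors $4^{-k^2}$ make the series for $h_0$ converge with all its derivatives, so $S$ is smooth. Also $h_0\le2$ and $h\le6$. Hence $S\ge(s^2+h)/7$, while $S=s^2+h$ for $|s|\le1/8$. Integrating in $s$ gives the bounds on $\sigma$ and $\tau$.

On the square $|u|,|v|\le2$ we have $h\ge(u^2+h_0)/6$, and outside it $h=1$. For $2^{-k}\le|v|\le2^{1-k}$ we have $h_0\ge4^{-k^2-\eta_k}$. Integrating first in $u$ gives
\[
\bar\tau\le C\sum_k2^{-k}(1+k^2+\eta_k).
\]

The flow is the special flow over the ergodic map $L\times L$ with roof $\tau$, so $m$ is ergodic. The number of laps up to time $t$ is almost surely asymptotic to $t/\bar\tau$. On the quotient by the flow direction, each lap acts on tangent vectors by $L\times L$. The transverse exponents are therefore $\pm\bar\tau^{-1}\log\lambda$. Since $m$ is equivalent to volume, it is a hyperbolic SRB measure.
\end{proof}

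Below, $|\cdot|$ denotes Haar measure on $\mathbb T^2$.

\begin{lemma}[Visits to thin rectangles]\label{lem:rect}
Let $R=\{|u|\le\alpha,|v|\le p\}$ and $R'=\{|u|\le\alpha',|v|\le p'\}$, with $\alpha,\alpha',p,p'\in(0,1]$. For $k\ge0$,
\begin{equation}
|R\cap L^{-k}R'|\le C\bigl(|R|\,|R'|+\lambda^{-k}\alpha'p\bigr).
\end{equation}
\end{lemma}

\begin{proof}
At a point $(n_1,n_2)\in\mathbb Z^2\setminus\{0\}$, the product $uv$ is a fixed nonzero multiple of the nonzero integer $n_1^2-n_1n_2-n_2^2$. A rectangle of sufficiently small area with sides along the $u$ and $v$ axes therefore contains at most one lattice point. By subdivision, one of area $V$ contains at most $C(1+V)$.

The lift of $L^{-k}R'$ has half-sides $\lambda^{-k}\alpha'$ and $\lambda^kp'$. It meets at most
\[
C\bigl(1+(\alpha+\lambda^{-k}\alpha')(p+\lambda^kp')\bigr)
\]
lattice translates of $R$, each in area at most $C\min(\alpha,\lambda^{-k}\alpha')\min(p,\lambda^kp')$. Multiply these bounds and use $(a+b)\min(a,b)\le2ab$.
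\end{proof}

\begin{theorem}[Sharpness of the universal rate]\label{thm:sharp}
In each case below, there are a slowed flow and a $C^\infty$ real observable for which the conclusion holds with positive $m\otimes m$-probability.
\begin{enumerate}
\item[(a)] If $\eps>0$ is nonincreasing and $\liminf_{T\to\infty}\eps(T)\log T=0$, then $\{T:W_T\ge\eps(T)\}$ has positive upper logarithmic density.
\item[(b)] If $\Psi:[0,\infty)\to[0,\infty)$ is nondecreasing and $\int_0^1\Psi(w)w^{-2}\,dw=\infty$, then $\int_1^\infty\Psi(W_T)\,dT/T=\infty$.
\item[(c)] If $r(T)\to0$, then $W_T\ge r(T)$ for arbitrarily large $T$.
\end{enumerate}
\end{theorem}

Thus, in Theorem~\ref{thm:rate}, neither the rate nor the integral condition can be improved, and the exceptional set of times cannot be removed.

\begin{proof}
\emph{Step 1: the flow.} Let $j_1\ge2$ and $j_{k+1}\ge2j_k$ be integers, to be chosen in each case. Put $N_k=\{j_k+1,\dots,2j_k\}$ and, for $j\ge1$,
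\[
\tilde p_j=2^{-j}+\sum_{k\ge1}\frac{\ind\{j\le2j_k\}}{2^kj_k},\qquad
\ell_j=\lfloor\log_2(1/\tilde p_j)\rfloor,\qquad p_j=2^{-\ell_j}.
\]
Then $(\ell_j)$ is nondecreasing, $0\le\ell_j\le j$, $\sum_jp_j\le6$, and
\begin{equation}\label{eq:pj}
2^{-k}/j_k\le p_j\le4/j_k\qquad(j\in N_k).
\end{equation}
Take $\eta_i=\#\{j:\ell_j\le i\}$. Since $\sum_i2^{-i}\eta_i=2\sum_jp_j$, this defines a slowed flow.

If $|v|\le p_j$, only indices $i\ge\ell_j$ contribute to $h_0(v)$, and they satisfy $\eta_i\ge j$. Hence $h_0(v)\le2\cdot4^{-j}$. By Lemma~\ref{lem:slow}, for $0\le l\le\ell_j$,
\begin{equation}\label{eq:deep}
\sigma\ge c\,2^{j-l}\quad\text{on }R_{j,l}:=\{|u|\le2^{l-j},\ |v|\le p_j\}.
\end{equation}

\emph{Step 2: long laps.} Let $I_j$ be the set of integers in $[2^j,3\cdot2^{j-1})$. Let $E_{j,l}$ be the set of $\xi$ such that $L^i\xi\in R_{j,l}$ for some $i\in I_j$. Under Haar measure, the number $Z$ of these visits has mean comparable to $2^lp_j\le1$. Lemma~\ref{lem:rect} gives $\int Z^2\le C\int Z$, so the Cauchy--Schwarz inequality yields
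\begin{equation}\label{eq:first}
|E_{j,l}|\ge c\,2^lp_j .
\end{equation}
For $j'<j$, the sets $I_{j'}$ and $I_j$ are at distance at least $2^{j-2}$. A union bound, Lemma~\ref{lem:rect} and \eqref{eq:first} give
\begin{equation}\label{eq:second}
|E_{j',l'}\cap E_{j,l}|\le C|E_{j',l'}|\,|E_{j,l}|+C4^j\lambda^{-2^{j-2}} .
\end{equation}

\emph{Step 3: a long lap separates the two trajectories.} Let $\phi=\rho(s)\cos(2\pi w_1)$ and $e_i=L^i(1,0)^\top$. For $x=(\xi,w,s)$,
\[
F(w):=\int_0^T\phi(f_tx)\,dt=\sum_{i\ge0}\sigma_i\cos\bigl(2\pi\langle e_i,w\rangle\bigr).
\]
The sum is finite and its coefficients depend only on $(\xi,s,T)$. If lap $i\ge1$ is completed by time $T$, then $\sigma_i=\sigma(L^i\xi)$.

The first coordinate of $e_i$ at least doubles at each step. Every nonzero vector therefore has a bounded number of representations as $\pm e_i\pm e_{i'}$. Expanding $F^2$ gives the usual lacunary estimate $\|F\|_4\le C\|F\|_2$. As $F$ has mean zero, for every real $a$ we have
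\[
\|F-a\|_4\le C\|F-a\|_2,\qquad \|F-a\|_2^2\ge\tfrac12\max_i\sigma_i^2 .
\]
By the Paley--Zygmund inequality, $|F-a|\ge\frac12\max_i\sigma_i$ on a set of $w$ of measure at least $c$.

Put $J_j=[2^{j+1}\bar\tau,2^{j+2}\bar\tau)\subset[2^j,\infty)$. By the ergodic theorem, for almost every $\xi$ there is $j_0(\xi)$ such that, for $j\ge j_0(\xi)$, all laps in $I_j$ end before $J_j$ begins. Under $m\otimes m$, the variable $w$ is uniform and independent of $(\xi,s,y)$. Moreover, $W_T$ dominates the difference of the two empirical means. Take $a=\int_0^T\phi(f_ty)\,dt$, use \eqref{eq:deep}, and multiply $\phi$ by a sufficiently large constant. We obtain
\begin{equation}\label{eq:anti}
\Pp\bigl(W_T\ge2^{-l}\mid\xi,s,y\bigr)\ge c
\qquad\text{if }\xi\in E_{j,l},\ j\ge j_0(\xi),\ T\in J_j .
\end{equation}

\emph{Step 4: proof of (a).} Choose $j_k$ so that $\eps(2^{j_k})\le2^{-k}/j_k$. By \eqref{eq:pj}, $\eps(T)\le p_j$ for $j\in N_k$ and $T\in J_j$. Under $m$, the density $\tau/\bar\tau$ of $\xi$ is bounded below. Thus \eqref{eq:first} and \eqref{eq:anti}, with $l=\ell_j$, give $\Pp(W_T\ge\eps(T))\ge c$ for all these $T$ once $k$ is large.

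These times occupy asymptotically half of the logarithmic length of $[1,\sup J_{2j_k}]$. By the reverse Fatou lemma, the upper logarithmic density of $\{T:W_T\ge\eps(T)\}$ has positive expectation.

\emph{Step 5: proof of (b).} The sums $\Lambda_\ell=\sum_{l=0}^\ell2^l\Psi(2^{-l})$ tend to infinity. Choose $j_k$ so that $\Lambda_\ell\ge2^k$ whenever $2^{-\ell}\le4/j_k$. By \eqref{eq:pj}, $\sum_{j\in N_k}p_j\Lambda_{\ell_j}\ge1$. Since $E_{j,l}$ increases with $l$,
\[
Y_j:=\max_{0\le l\le\ell_j}\Psi(2^{-l})\ind_{E_{j,l}}
=\Psi(p_j)\ind_{E_{j,\ell_j}}+\sum_{l<\ell_j}\bigl(\Psi(2^{-l})-\Psi(2^{-l-1})\bigr)\ind_{E_{j,l}} .
\]
Summation by parts and \eqref{eq:first} give $\int Y_j\,d\xi\ge c\,p_j\Lambda_{\ell_j}$. Hence $V_n:=\sum_{j\le n}\int Y_j\,d\xi\to\infty$. Since $Y_j\le\Psi(1)$, the bound \eqref{eq:second} gives
\[
\int\Bigl(\sum_{j\le n}Y_j\Bigr)^2d\xi\le C(V_n^2+V_n+1).
\]
By the Paley--Zygmund inequality, $\sum_jY_j=\infty$ on a set of $\xi$ of positive measure.

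Fix such a $\xi$, and condition also on $(s,y)$. Let $Y(T)=Y_j$ for $T\in J_j$ with $j\ge j_0(\xi)$, and let $Y(T)=0$ otherwise. By \eqref{eq:anti}, for large $n$ the ratio
\[
\int_1^nY(T)\,\ind\{\Psi(W_T)\ge Y(T)\}\frac{dT}T\Big/\int_1^nY(T)\frac{dT}T\ \in[0,1]
\]
has conditional mean at least $c$. Its limit superior is therefore positive with positive probability. The denominator diverges, and the numerator is at most $\int_1^n\Psi(W_T)\,dT/T$. This proves (b).

\emph{Step 6: proof of (c).} Choose $j_k\ge2^{k+2}$ so that $r(T)\le2^{-k}$ for $T\ge2^{j_k}$. For $j\in N_k$ we have $k\le\ell_j$, and we set $Y_j=\ind_{E_{j,k}}$. For all other $j$ set $Y_j=0$. Then $\sum_{j\in N_k}\int Y_j\,d\xi\ge c$ by \eqref{eq:pj} and \eqref{eq:first}. Repeat the second moment and ratio arguments of Step 5, with $\{W_T\ge r(T)\}$ in place of $\{\Psi(W_T)\ge Y(T)\}$. They show that the set of these times has infinite $dT/T$-measure with positive probability.
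\end{proof}

\subsection{Convergence to a Known Invariant Measure}

Knowing the candidate invariant measure might seem more informative than having a second trajectory. In the absence of quantitative assumptions the opposite is true. A \emph{test} $\Theta_n$ is any measurable function of the data up to time $n$ with values in $[0,1]$, interpreted as a probability of rejection.

\begin{theorem}[No one-sample test and no one-sample rate]\label{thm:onesample}
There are a $C^\infty$ function $\phi:M\to\mathbb R$ and a probability measure $\mu$ on $\mathbb R$ with the following properties.
\begin{enumerate}
\item[(a)] Let $\Theta_n$ be tests based on $(\phi(f_tx))_{0\le t\le n}$, where $x$ has law $m$. If $\E\,\Theta_n\to1$ for every slowed flow with $\phi_*m\ne\mu$, then $\limsup_n\E\,\Theta_n=1$ for some slowed flow with $\phi_*m=\mu$.
\item[(b)] For every continuous $r(T)\to0$, there is a slowed flow with $\phi_*m=\mu$ such that, almost surely, $\{T:W_1(\hat\mu_T^x,\mu)>r(T)\}$ has upper logarithmic density one.
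\end{enumerate}
\end{theorem}

\begin{proof}
We use a diagonal argument of the kind found in \cite{Ryabko}. Let $\phi=\phi(s)$ be smooth, not identically zero, and supported in $(1/4,1/2)$, where $S=1$. For continuous $g$ with $g(0)=0$ we have $\int g(\phi)\,dm=\bar\tau^{-1}\int g(\phi(s))\,ds$. Thus $\phi_*m$ and $\bar\tau$ determine each other. Let $\mu$ correspond to the value $\tau_*=\bar\tau(0)+1$.

We construct bounded parameter sequences $0=\eta^{(0)}\le\eta^{(1)}\le\cdots$ with $\bar\tau(\eta^{(i)})=\tau_*-2^{-i}$. Suppose $\eta^{(i)}$ is given, and let $m_i$ be its invariant measure. This flow belongs to the alternative, so $\int\Theta_{n_i}\,dm_i\ge1-2^{-i}$ for some integer $n_i\ge i$.

The strips $Q_k=\{|u|\le2,\ |v|\le2^{2-k}\}$, $k\ge1$, decrease to a null set. Choose $k_i$, larger than its predecessors, so that
\[
U_i:=\{x:L^j\xi\notin Q_{k_i}\text{ for }0\le j\le2n_i+1\}
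\]
satisfies $m_i(U_i)\ge1-2^{-i}$. Now add $t\ge0$ to all entries $\eta^{(i)}_k$ with $k\ge k_i$. This changes $S$ only above $Q_{k_i}$. The value of $\bar\tau$ is continuous and nondecreasing in $t$. It tends to infinity with $t$, because $h$ decreases to $u^2$ near the origin and $\int du/|u|$ diverges. Choose $t$ so that $\bar\tau=\tau_*-2^{-i-1}$. This defines $\eta^{(i+1)}$.

Each entry changes finitely often, so $\eta=\lim_i\eta^{(i)}$ exists. Monotone convergence gives $\bar\tau(\eta)=\tau_*$. Thus $\eta$ defines a slowed flow with $\phi_*m=\mu$.

Every lap takes time at least $1/2$. Hence, for starting points in $U_i$, the flows of $\eta$ and $\eta^{(i)}$ agree up to time $n_i$. On $U_i$ we also have $dm/dm_i=1-2^{-i}/\tau_*$. For the limit flow,
\[
\E\,\Theta_{n_i}\ge(1-2^{-i}/\tau_*)(1-2^{1-i})\longrightarrow1,
\]
which proves (a).

For (b), apply (a) to the test that rejects when $W_1(\hat\mu_T^x,\mu)>r(T)$ for all $T\in[\log n,n]$. Its power tends to one by the ergodic theorem. For the flow given by (a), the reverse Fatou lemma shows that it almost surely rejects infinitely often. The interval $[\log n,n]$ occupies a proportion tending to one of the logarithmic length of $[1,n]$.
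\end{proof}

\begin{remark}[Agreement versus convergence]
Take $r(T)=1/\log\log\log T$ for large $T$. Theorems~\ref{thm:rate} and~\ref{thm:onesample} give a smooth chaotic flow with the following behavior on a set of times of upper logarithmic density one. Two typical empirical measures are within $1/\log T$ of each other, while both are at distance at least $r(T)/2$ from their limit. A pairwise test can identify a common limit, but it cannot certify that this limit has been approached at a comparable accuracy.
\end{remark}

\section{Examples}
We now consider two conservative examples. The first shows that the exception in Proposition~\ref{prop:components} is unavoidable. The second is the mechanical system studied numerically in \cite{YH}.

\subsection{Zero Lyapunov Exponents (Skew Products)}
Fix a Liouville number $\alpha$. For $\gamma\in C^\infty(\mathbb T,\mathbb R)$, the map
\[
F_\gamma(s,t)=(s+\alpha,\ t+\gamma(s))
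\]
is an area-preserving diffeomorphism of $\mathbb T^2$ with zero exponents. The next proof adapts the conjugation method of Anosov and Katok \cite{AK}, in the Baire category form of Fathi and Herman \cite{FH}.

\begin{theorem}[No pairwise test without hyperbolicity]\label{thm:zero}
Let $\Theta_n$ be tests based on the first $n$ points of two orbits with independent uniform initial conditions. Suppose that $\E\,\Theta_n\to1$ for every $F_\gamma$ under which almost every pair of orbits has different limiting empirical measures. Then $\limsup_n\E\,\Theta_n=1$ for some $F_\gamma$ that is ergodic with respect to area.
\end{theorem}

\begin{proof}
Add the Lebesgue measure of $\{\gamma\ne\gamma'\}$ to a complete translation-invariant metric on $C^\infty(\mathbb T,\mathbb R)$. The new metric is complete by Fatou's lemma. In this metric the law of the first $n$ points of an orbit is continuous in total variation, so $\gamma\mapsto\E\,\Theta_n$ is continuous. Let $\mathcal C$ be the closure of the set of smooth coboundaries $\partial\psi=\psi(\cdot+\alpha)-\psi$.

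If $\gamma=\partial\psi$, then $t-\psi(s)$ is invariant and uniformly distributed on $\mathbb T$, and each orbit equidistributes on a level curve of this function. Almost every pair of orbits therefore has different limits. Consequently, for each $k$, the open set
\[
\{\gamma\in\mathcal C:\E\,\Theta_n>1-1/k\text{ for some }n\ge k\}
\]
contains all coboundaries and is dense.

For a nontrivial character $e(s,t)=e^{2\pi i(js+lt)}$, put
\[
\Pi_e(\gamma)=\inf_n\Bigl\|\frac1n\sum_{k<n}e\circ F_\gamma^k\Bigr\|_2 .
\]
This function is upper semicontinuous. By the mean ergodic theorem it is the norm of the invariant part of $e$. So $F_\gamma$ is ergodic exactly when all the $\Pi_e(\gamma)$ vanish. If $l=0$, then $\Pi_e\equiv0$. If $l\ne0$, then
\[
\Pi_e(\partial\psi)=\Bigl|\int_{\mathbb T}e^{2\pi i(js+l\psi(s))}ds\Bigr| .
\]

Given $\delta\in(0,1)$, choose $g\in C^\infty(\mathbb T,\mathbb R)$ equal to $0$ and to $1/(2l)$ on two arcs of length $(1-\delta)/2$ each. Then $|\int e^{2\pi ilg}|\le\delta$. Let $q\to\infty$ along integers for which $q^k\operatorname{dist}(q\alpha,\mathbb Z)\to0$ for every $k$, and put $\psi_q(s)=\psi(s)+g(qs)$. The difference
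\[
\partial\psi_q(s)-\partial\psi(s)=g(qs+q\alpha)-g(qs)
\]
tends to zero in $C^\infty$ and vanishes outside a set of measure $\delta+o(1)$. Since $e^{2\pi ilg(qs)}$ converges weakly to its mean, $\limsup_q\Pi_e(\partial\psi_q)\le\delta$.

As $\delta$ is arbitrary, every open set $\{\Pi_e<1/k\}$ is dense in $\mathcal C$. Baire's theorem gives a $\gamma$ lying in all the dense open sets above.
\end{proof}

\subsection{Two Degrees of Freedom (Double Pendulum)}
The pendulum in \cite{YH} has unit masses and arms of length $2$, so its potential is $-4g\cos\theta_1-2g\cos\theta_2$, where $g$ is the gravitational acceleration. The critical energies are $\pm2g$ and $\pm6g$. The energies $70\,\mathrm J$ and $178\,\mathrm J$ used there are thus regular. Each energy surface is a closed three-manifold with a smooth invariant volume. Take
\[
\phi=(\cos\theta_1,\sin\theta_1,\cos\theta_2,\sin\theta_2,\omega_1,\omega_2).
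\]

Proposition~\ref{prop:components} applies without any further hypothesis. Consider almost any pair of initial conditions of which at least one has a positive Lyapunov exponent. Either they lie in different components, and $W_T$ has a positive limit, or they lie in the same component, and $W_T=o(1/\log T)$ in the sense of Theorem~\ref{thm:rate}(a). The test of Definition~\ref{def:test} eventually says which case holds. We do not prove that the Pesin region of the pendulum has positive volume; that is a separate question.

Symmetry can turn the pairwise estimate into one for a single trajectory. The reflection $\iota(\theta,\omega)=(-\theta,-\omega)$ preserves volume and commutes with the flow. On a component of the Pesin region that is invariant under $\iota$, Theorem~\ref{thm:rate} applies to both $(x,y)$ and $(\iota x,y)$ for almost every pair. For the lifted angles,
\[
\frac{2\,|\theta_i(T)-\theta_i(0)|}T\le W_T(x,\iota x)\le W_T(x,y)+W_T(\iota x,y).
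\]
The net rotation of each arm is therefore $o(T/\log T)$ outside a set of times of logarithmic density zero, however long trajectories may linger near regular islands.

\section{Conclusion}
Hyperbolicity of an SRB measure forces typical trajectories to agree statistically at the rate $1/\log T$, and this is the best rate valid for the whole class. It forces no rate of convergence to the invariant measure. The two testing problems posed in \cite{YH} therefore behave differently when their limit theorem is unavailable: the pairwise problem has a universal solution, and the one-sample problem has none.

The results have limits. They give no bound on the time at which the rate sets in. When a central limit theorem holds, a test at scale $n^{-1/2}$ detects much smaller differences than ours. For flows we use continuous-time empirical measures, and we do not treat sampling at a fixed time step. Finally, the invariant densities of the extremal flows are unbounded. We do not know whether the rate can be improved for systems that preserve a smooth volume, or for real-analytic systems.

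\section*{Appendix A. Splicing of Hyperbolic SRB Measures}
We prove Proposition~\ref{prop:splice}(a). It is a weak form of the well-known local product structure of SRB measures (see \cite{Alansari} for a general account), and we derive it from three standard facts.

Let $W^u(x)$ be the global unstable manifold of $x$. Put $W^{cu}(x)=W^u(x)$ for a map and $W^{cu}(x)=\bigcup_tf_tW^u(x)$ for a flow. For a flow, the cited results are applied to the time-one map.

\begin{enumerate}
\item \textbf{Local manifolds} \cite{Pesin,BP}. There is a compact set $P$ with $m(P)>0$, the intersection of a Pesin block with a small closed ball, with the following property. Each $x\in P$ has a local stable disc $V^s(x)$ and a disc $V^{cu}(x)$ that is a neighborhood of $x$ in $W^{cu}(x)$. For $a,b\in P$, the discs $V^{cu}(a)$ and $V^s(b)$ meet transversally in a single point $[a,b]$, which depends continuously on $(a,b)$.

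\item \textbf{Absolute continuity of stable holonomy} \cite{Pesin,BP}. For $a,a'\in P$, the holonomy between $V^{cu}(a)$ and $V^{cu}(a')$ along the discs $V^s(b)$, $b\in P$, preserves sets of zero leaf volume.

\item \textbf{Positive conditional densities} \cite[Corollary 6.1.4]{LY}. The conditional measures of an SRB measure on unstable manifolds have strictly positive densities. By invariance, a Borel set is therefore $m$-null if and only if it has zero leaf volume in $W^u(x)$ for $m$-almost every $x$.
\end{enumerate}

The equivalence in the third fact also holds with $W^{cu}$ in place of $W^u$. For a flow and a Borel set $N$, this follows by applying it to the sets $f_{-t}N$ and using Fubini's theorem in $t$.

Take $A=B=P$, both with the normalized restriction of $m$, and let $E=P\times P$ and $z(a,b)=[a,b]$.

The orbits of $[a,b]$ and $b$ approach each other exponentially in forward time. After a time shift, those of $[a,b]$ and $a$ approach each other exponentially in backward time. By Lemma~\ref{lem:norm}, the map $x\mapsto\delta_{\phi(x)}\in\B$ is H\"older. Hence $[a,b]\sim^+b$ and $[a,b]\sim^-a$, which gives Definition~\ref{def:splice}(ii).

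To prove (i), let $N$ be an $m$-null Borel set. By the third fact, $N$ has zero leaf volume in $V^{cu}(a)$ for almost every $a\in P$. Fix such an $a$, and put
\[
N_a=\{b\in P:[a,b]\in N\}.
\]
By the second fact, $N_a$ has zero leaf volume in $V^{cu}(a')$ for every $a'\in P$. The intersection of $N_a$ with a leaf $W^{cu}(x)$ is covered by the leaf neighborhoods $V^{cu}(a')$ of its own points, and hence by countably many of them. It therefore has zero leaf volume. The third fact now gives $m(N_a)=0$. By Fubini's theorem, $z^{-1}(N)$ is null in $P\times P$, which proves (i). \qed

\end{document}
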